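# First Passage Time Densities in Subthreshold Non-Markovian Models: Summing the Stratonovich Series Uniformly in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resonant neurons lead to the first passage problem for a differentiable, non-Markovian process. The escape rate is formally a series over correlation functions of level crossings, which the usual approximations close after one or two terms. We sum this series for Gaussian processes generated by a smooth, exponentially decaying causal kernel that vanishes to finite order at the origin. The mean may be any bounded function with sufficiently many bounded derivatives. If the mean keeps a fixed distance below the threshold, the first $P+1$ terms, taken with explicit weights, give the escape rate and the first passage time density with an error geometrically small in $P$, uniformly in time. The lowest order is the Hertz approximation. No weak noise, separation of time scales or Markovian embedding is needed. If the mean eventually keeps a fixed distance above the threshold, such convergence is impossible.

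## 1. Introduction

The first passage time (FPT) of a process $x(t)$ started below a level $x_b$ is the moment at which it first reaches that level. For a neuron whose voltage is reset after each spike, its density $\mathcal F(T)$ is the density of interspike intervals. Subthreshold oscillations make the voltage non-Markovian, and $\mathcal F$ may then have many peaks [1].

For differentiable processes, the level crossing theory of Rice [2] and Stratonovich [3] gives $\mathcal F=S'e^{-S}$, with the formal expression

$$S'(T)=\sum_{p\ge0}\frac{(-1)^p}{p!}\int_{[0,T]^p}g_{p+1}(T,t_1,\dots,t_p)\,dt_1\cdots dt_p \tag{1}$$

for the escape rate. Here $g_p$ are the correlation functions of upcrossings. Verechtchaguina, Sokolov and Schimansky-Geier [1] used eq. (1) to obtain approximations intended for all times. The Hertz approximation keeps $g_1$, and the Stratonovich approximation expresses the higher $g_p$ through $g_1$ and $g_2$. Such closures have also been applied to neurons with time-dependent input [4] and in cosmology [5]. They rely on correlations decaying between crossings, and lose accuracy when crossings cluster. Majumdar and Bray [6] proposed a related expansion for persistence exponents, without a proof of convergence.

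Rigorous results address other parts of the problem. The Rice series of moments converges on fixed intervals for sufficiently smooth processes [7, ch. 5]. For classes of stationary Gaussian processes, the asymptotics of each fixed cumulant of the number of zeros are known [8], as are exponential concentration [9] and the existence of a persistence exponent [10]. We know of no published result that recovers $\mathcal F$ from the terms of eq. (1) uniformly in time, even for the oscillator driven by white noise.

We prove such a result for time-dependent subthreshold input. We first pass to generating functions and state the approximations. The proof then rests on a renewal structure of the crossing pattern, which exists even when the process has no finite Markovian embedding. The summation by a logarithmic map follows Barvinok [11]. The decomposition into irreducible pieces and the counting of local modifications follow ideas of Kesten [12]. The complex perturbation in Section 6 is an elementary relative of Rugh's cone method [13].

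## 2. Level crossings and their generating functions

Let $W$ be a Wiener process and

$$x(t)=\bar x(t)+\int_0^t\varphi(t-s)\,dW(s),\qquad t\ge0 .$$

Throughout we assume, for some integer $d\ge2$:

**(A)** $\varphi\in C^d[0,\infty)$, the functions $\varphi,\dots,\varphi^{(d)}$ decay exponentially, and $\varphi(0)=\dots=\varphi^{(d-2)}(0)=0\ne\varphi^{(d-1)}(0)$.

**(B)** $\bar x-x_b$ and its first $d$ derivatives (the last in the weak sense) are bounded, and $\bar x(0)<x_b$.

We set $\varphi=0$ at negative times. Positive constants $C,c$ may change from line to line.

Let $N_T$ count the upcrossings of $x_b$ in $[0,T)$. Their joint densities are

$$n_p(t_1,\dots,t_p)=\mathbb E\prod_{i=1}^p\dot x(t_i)^+\,\delta\big(x(t_i)-x_b\big).$$

The delta functions denote Gaussian conditioning multiplied by the corresponding density. The $g_p$ are defined recursively by

$$n_{p+1}(T,t_1,\dots,t_p)=\sum_{A\subset\{1,\dots,p\}}g_{|A|+1}(T,t_A)\,n_{p-|A|}(t_{A^c}),\qquad n_0=1 .$$

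With $0^0=1$, put

$$G_T(z)=\mathbb E\,z^{N_T},\qquad F_T(z)=\mathbb E\big[z^{N_T}\dot x(T)^+\delta(x(T)-x_b)\big].$$

We need a measure of the stability of crossings. Write $|f|_t=|f(t)|+|f'(t)|$. The *margin* $m$ of $f$ on a compact interval $I$ of length at least 1 is the minimum of all $|f|_t$, $t\in I$, and of the two end point values of $|f|$. It is 1-Lipschitz for the norm $\sup_I|\cdot|_t$. A perturbation smaller than the margin preserves the number of zeros, the number of upcrossings and the signs at the end points.

Let $H$ be the Hölder constant of $f'$ with exponent $1/3$, over increments of length at most 1, and let

$$\ell=1+\int_I|f|^{-7/8}dt+\sum_{t\in\partial I}|f(t)|^{-7/8}.$$

If $|f|_t=m\le1$, then $|f|\le(1+H)m$ on an interval of length $m^{3/4}$. Hence

$$1/m\le\big((1+H)\ell\big)^8. \tag{2}$$

A Gaussian variable of variance $\sigma^2$ has absolute moment of order $-7/8$ at most $C\sigma^{-7/8}$, whatever its mean. In particular, all zeros of $x-x_b$ are almost surely simple.

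**Lemma 1.** *There is $\varepsilon>0$ such that $G_T(e^\varepsilon)+F_T(e^\varepsilon)\le Ce^{CT}$ and $n_1(T)\le C$. The constants depend only on $\varphi$, the bounds in (B) and a lower bound for $x_b-\bar x(0)$.*

*Proof.* Let $Y=(x-x_b)^{(d-2)}/\varphi^{(d-1)}(0)$. Then $d\dot Y=dW+\beta_t\,dt$, where $\beta$ is adapted and Gaussian, with bounded mean and exponentially decaying covariance. Thus $\mathbb E\exp(\lambda\int_0^T\beta^2)\le e^{CT}$ for small $\lambda>0$.

By Girsanov's theorem, $\dot Y$ is a Brownian motion under $\mathbb Q=\mathcal D\,\mathbb P$, where $\mathcal D=\exp(-\int_0^T\beta\,dW-\frac12\int_0^T\beta^2)$. Also $\mathbb E\mathcal D^{-\lambda}\le e^{CT}$ for small $\lambda$. For a fixed large $r$, Hölder's inequality gives $\mathbb E\Phi\le e^{CT}(\mathbb E_{\mathbb Q}\Phi^r)^{1/r}$ for all $\Phi\ge0$.

Under $\mathbb Q$, a zero of $Y$ passed with speed $v$ is followed, after a time $v^2\tau$, by one passed with speed $vR$. Successive pairs $(\tau,R)$ are independent and identically distributed. All negative moments of $\tau$ are finite, because the velocity must first reach zero. By McKean [14], $R$ has density $\frac3{2\pi}R^{3/2}/(1+R^3)$, so $\mathbb E_{\mathbb Q}R^{-1}=1/2$.

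Let $Z$ count the zeros of $Y$ in $[s,T]$, $0<s\le1$, and let $v$ be the speed at the first. The event $Z\ge n+2$ forces $(vR_1\cdots R_n)^2\tau_{n+1}\le T$. Therefore

$$\mathbb Q(Z\ge n+2)\le CT^{1/32}2^{-n/16}\,\mathbb E_{\mathbb Q}[v^{-1/16};Z\ge1]\le C\Big(\frac{1+T}s\Big)^C2^{-n/16}.$$

The last step uses eq. (2) on $[s,T+2]$ and the Cauchy–Schwarz inequality.

By Rolle's theorem $N_T-N_s\le Z+d$, so $\mathbb Ee^{\varepsilon(N_T-N_s)}\le Cs^{-C}e^{CT}$ for small $\varepsilon$. Reaching $x_b$ before time $2s$ requires $\sup_{[0,2]}|\dot x|\ge c/s$, which has probability at most $Ce^{-c/s^2}$. Summing over dyadic ranges of the FPT, with Cauchy–Schwarz, bounds $G_T$.

For $F_T$, consider the measure $\Pi=\delta(x(T)-x_b)\mathbb P$. Let $M$ be the supremum of $|\dot x|$ plus its Hölder constant on $[(T-2)^+,T]$. Put $\sigma^2=\operatorname{Var}x(T)$ and $y=|x_b-\bar x(T)|/\sigma$. Gaussian regression gives

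$$\Pi(1+M^2)\le C\sigma^{-1}(1+y^2)e^{-y^2/2}\le C,$$

since $\sigma^{-1}\le Cy$ for small $T$. This bounds $n_1$.

On events determined by time $(T-s)^+$ we have $\Pi\le Cs^{-d}\mathbb P$, because $\int_0^s\varphi^2\ge cs^{2d}$ for $s\le1$. If $\dot x(T)>0$, take the largest $s=2^{-i}\le1$ for which $x\neq x_b$ on $(T-s,T)$. Then $\dot x(T)\le M(2s)^{1/3}$, by Rolle's theorem when $i\ge1$. Hölder's inequality with exponent $6d$ gives

$$F_T(e^\varepsilon)\le C\sum_{s=2^{-i}}s^{1/3}\big(s^{-d}G_T(e^{6d\varepsilon})\big)^{1/(6d)}.$$

Decreasing $\varepsilon$ finishes the proof. ∎

Rice's formula [7, Theorem 3.2] identifies $\int n_p$ with the $p$-th factorial moment of the number of upcrossings, for a $C^1$ Gaussian process with nondegenerate finite-dimensional laws. By (A), it applies on $(0,T)$ both to $x$ and to $x$ conditioned on $(x(T),\dot x(T))$. Comparing Taylor series at $z=1$ gives

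$$G_T(z)=1+(z-1)\int_0^TF_t(z)\,dt\qquad(|z|<e^\varepsilon), \tag{3}$$

and, for $z$ near 1,

$$\frac{F_T(z)}{G_T(z)}=\sum_{p\ge0}\frac{(z-1)^p}{p!}\int_{[0,T]^p}g_{p+1}(T,t_1,\dots,t_p)\,dt_1\cdots dt_p. \tag{4}$$

In particular $e^{-S(T)}=G_T(0)$, $\mathcal F(T)=F_T(0)$ and $S'(T)=F_T(0)/G_T(0)$.

## 3. Resummed approximations for the FPT density

Fix $0<q<1$. Let $L_1,L_2,\dots$ be independent positive integers with the logarithmic distribution, whose generating function is

$$\chi(y)=\frac{\ln(1-qy)}{\ln(1-q)}.$$

Define weights $\omega_{P,p}=\operatorname{Prob}(L_1+\dots+L_p\le P)$ and rates

$$r_P(T)=\sum_{p=0}^P\omega_{P,p}\frac{(-1)^p}{p!}\int_{[0,T]^p}g_{p+1}(T,t_1,\dots,t_p)\,dt_1\cdots dt_p .$$

Thus $r_0=n_1$ is the Hertz approximation. Put $\mathcal F_P(T)=r_P^+(T)\exp(-\int_0^Tr_P^+)$.

**Theorem 1.** *Assume (A), (B) and $\sup_t\bar x(t)<x_b$. There are $q_0<1$ and $C$ such that, for all $q\in(q_0,1)$ and all $P$,*

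$$\sup_{T>0}|r_P(T)-S'(T)|\le\frac C{1-q}\,\vartheta^P,\qquad\vartheta=\frac{2q}{1+q}<1. \tag{5}$$

*These constants depend only on $\varphi$, the bounds in (B) and a lower bound for $x_b-\sup\bar x$. For each such $q$ and all large $P$, $\mathcal F_P$ is a probability density, and*

$$|\mathcal F_P(T)-\mathcal F(T)|\le C_q\vartheta^Pe^{-cT}\qquad\text{for all }T>0.$$

One need not know $q_0$. The choice $q=1-P^{-1/2}$ gives a single scheme whose error is $O(e^{-c\sqrt P})$ for every model covered by Theorem 1.

The subthreshold condition cannot be dropped.

**Theorem 2.** *Assume (A), (B) and $\liminf_{t\to\infty}\bar x(t)>x_b$. Then for no $q\in(0,1)$ does $\sup_T|r_{P+1}(T)-r_P(T)|$ admit a bound $C\vartheta_1^P$, $P\ge0$, with $\vartheta_1<1$.*

Theorem 1 follows from the next statement, proved in Sections 4–6.

**Proposition.** *Under the assumptions of Theorem 1, and with the same uniformity, there is a complex neighbourhood of $[0,1]$ on which $G_T\ne0$ and $|F_T/G_T|\le C$ for all $T>0$.*

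*Proof of Theorem 1.* If $|y|\le1/\vartheta$, then $1-qy$ has positive real part and modulus between $(1-q)/2$ and 2. Hence $\chi(y)$ lies within $2/|\ln(1-q)|$ of $[0,1]$. For $q$ near 1, the function $(F_T/G_T)(1-\chi(y))$ is therefore analytic and bounded by $C$ on that disc. At $y=1$ its value is $S'(T)$, and by eq. (4) its Taylor polynomial of degree $P$ has value $r_P(T)$. Cauchy's estimates give eq. (5).

Next, the variable $\sum_{i=1}^n\min\{1,(x(i)-x_b)^+\}$ vanishes if no passage occurs by time $n$. It has mean at least $cn$ and is a $C\sqrt n$-Lipschitz function of the noise. Gaussian concentration gives $S(T)\ge cT-C$. Since $0\le S'\le C$, the claims about $\mathcal F_P$ follow from eq. (5). ∎

## 4. Renewal points of the crossing pattern

Put $b=x_b-\bar x$ and $X=x-\bar x$. After rescaling $x$ and extending $b$ to negative times, $b$ belongs to

$$\mathcal B=\{b:\ b\ge10,\ |b^{(j)}|\le C_0\text{ for }0\le j\le d\}.$$

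This set is shift invariant, and compact for locally uniform convergence of $b$ and $b'$. All estimates below are uniform on $\mathcal B$.

**Letters and words.** Write $X(t)=\sum_j\xi_j(t-j)$, with independent *letters*

$$\xi_j(t)=\int_j^{j+1}\varphi(t+j-s)\,dW(s).$$

They vanish for $t\le0$. For small $a>0$ use the norm

$$\|f\|=\sup_{t\ge0}e^{2at}\Big(|f|_t+\sup_{0<u\le1}u^{-1/3}|f'(t+u)-f'(t)|\Big).$$

By (A) and Kolmogorov's criterion, letters have finite norm, even with slightly larger exponents. Their common law $\mu$ is thus a centred Gaussian measure whose support $E$ is a separable Banach space.

A *word* on $[i,p)$ is a sequence $(\xi_i,\dots,\xi_{p-1})$, with all missing letters read as zero. *Site* $j$ is the interval $[j,j+1]$, and $m_j,\ell_j$ refer to $X-b$ on it.

Let $\delta=1-e^{-a}$. An integer $p$ is *quiet* if $\|\xi_j\|<\delta e^{a(p-j)}$ for all $j<p$. In that case

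$$\sum_{j<p}|\xi_j(\cdot-j)|_t\le e^{-2a(t-p)}\qquad(t\ge p). \tag{6}$$

Site $j$ is *certified at* $i\le j$ if $i$ is quiet and the margin of the site, computed from the letters of index at least $i$, exceeds $e^{-2a(j-i)}$. By eq. (6), the earlier letters then do not affect its number of upcrossings. Moreover, given that $p$ is quiet, quietness of later points and certification at points $i\ge p$ depend only on the letters of index at least $p$.

A word on $[i,p)$ is *closed* if $p$ is quiet for it and each of its sites $j$ is certified at some point of $[i,j]$. Concatenations of closed words are closed, and their numbers of upcrossings add. Define

$$u_{i,p}(z)=\mathbb E[z^{N};\text{ the word on }[i,p)\text{ is closed}],\qquad U_p(z)=\mathbb E[z^{N_p};\ p\text{ is quiet}].$$

Here $N$ counts the upcrossings in $[i,p]$ for the word alone. Write $u_p=u_{0,p}$. A single letter of norm less than $\delta$ is a closed word without crossings. Thus, for $z\ge0$,

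$$U_p\ge U_iu_{i,p},\qquad u_{i,l}\ge u_{i,p}u_{p,l},\qquad u_{i,i+1}\ge w_*:=\mu(\|\xi\|<\delta)>0. \tag{7}$$

Given a word on $[0,p)$ with $p$ quiet, take the largest quiet $i\in[1,p-1]$ for which its part on $[i,p)$ is closed. Take $i=0$ if there is none. By the preceding observations, maximality is a property of that part alone. This gives

$$U_0=1,\qquad U_p(z)=\sum_{0\le i<p}U_i(z)\,w_{i,p}(z). \tag{8}$$

The $w_{i,p}$ are power series with nonnegative coefficients, and $w_{p-1,p}(0)\ge w_*$.

**The terminal site.** To include the density, let $K\ge1$ and $K+1\le T<K+2$. On $[K,T]$ write $x-x_b=g+\zeta$, where $\zeta(t)=\int_K^t\varphi(t-s)\,dW(s)$ and $g$ depends on the letters before $K$. Let $\gamma_T$ be the density of $\zeta(T)$, and put

$$\psi(t)=\frac{\mathbb E\zeta(t)\zeta(T)}{\mathbb E\zeta(T)^2},\qquad f=g+\zeta-\big(g(T)+\zeta(T)\big)\psi .$$

Let $\tilde N$ count the upcrossings of zero by $f$ in $[K,T)$. Take further independent variables $v_1,v_2$ with density $(1+v)^{-2}$ on $(0,\infty)$, and set

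$$\Omega=(1+v_1)^2(1+v_2)^2\,\mathbf 1\{v_1<\gamma_T(g(T)),\ v_2<f'(T)\}.$$

Gaussian regression of $\zeta$ on $\zeta(T)$ gives

$$F_T(z)=\mathbb E\big[z^{N_K+\tilde N}\Omega\big]. \tag{9}$$

We treat $[K,T]$ as site $K$, with margin

$$m_K=c_1\min\Big\{|f(K)|,\ \min_{[K,T]}|f|_t,\ |v_1-\gamma_T(g(T))|,\ |v_2-f'(T)|\Big\}.$$

The constant $c_1>0$ is chosen so that $m_K$ is 1-Lipschitz in $g$. A perturbation of $g$ smaller than $m_K$ changes neither $\Omega$ nor $\tilde N$, since the zero of $f$ at $T$ stays fixed and simple. Certification is defined as before. Equation (2) holds up to a constant with

$$\ell_K=1+\int_K^T|f|^{-7/8}dt+|f(K)|^{-7/8}+|v_1-\gamma_T(g(T))|^{-7/8}+|v_2-f'(T)|^{-7/8}.$$

For all sites $1\le j\le K$,

$$\mathbb E[\ell_j\mid\xi_i,\ i<j-1]\le C. \tag{10}$$

For $j<K$, the conditional variances involved are at least $\int_0^1\varphi^2$. For $j=K$, consider the pair formed by $x(T)$ and $(x(T)-x(t))/(T-t)$, the latter read as $\dot x(T)$ at $t=T$. By (A) and compactness, its conditional covariance is uniformly nondegenerate. Hence $f(t)$ has conditional variance at least $c(T-t)^2$, and $(T-t)^{-7/8}$ is integrable. The last two terms of $\ell_K$ have bounded means because the $v_i$ have bounded densities.

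Call $p\in[1,K-1]$ a *cut* if it is quiet and every site $j\in[p,K]$ is certified at some point of $[p,j]$. The main estimate is the following.

**Lemma 2.** *For each $z_0\in[0,1]$ there are $z_1>z_0$ and $C,c$ such that, for all $b\in\mathcal B$, $K$ and $T$ as above,*

$$\mathbb E\big[z_1^{N_K}(1+\Omega z_1^{\tilde N});\text{ no cut}\big]\le Ce^{-cK}u_K(z_0).$$

## 5. Long stretches without renewal

Fix $z_0\in[0,1]$. Let $\mathcal X$ be the Polish space of pairs $(b,\xi)$ with $b\in\mathcal B$, $\xi\in E^{\mathbb Z}$ and finite norm $\sum_je^{-a|j|}\|\xi_j\|$. For a shift invariant probability $\nu$ on $\mathcal X$ we use three quantities.

- $\rho(\nu)$ is the mean number of simple upcrossings of zero by $X-b$ in $(0,1)$. It is lower semicontinuous in $\nu$.
- $h(\nu)=\lim_kh_k/k=\sup_kh_k/k$. Here $h_k$ is the mean relative entropy, with respect to $\mu^{\otimes k}$, of the law of $k$ consecutive letters given $b$.
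- $\Lambda(\nu)=\lim_kk^{-1}\mathbb E_\nu\ln u_k(z_0)$. The limit exists by eq. (7), and $w_*^k\le u_k(z_0)\le1$.

We use the standard properties of relative entropy [15]: convexity, lower semicontinuity, compact level sets, superadditivity over product reference measures, and the inequality

$$\mathbb E_Q\Phi\le\operatorname{Ent}(Q|Q')+\ln\mathbb E_{Q'}e^\Phi. \tag{11}$$

All three quantities are averages of their values on the ergodic components of $\nu$. For $h$, the chain rule identifies it with the mean relative entropy of $\xi_0$ given $b$ and the earlier letters. These data determine the ergodic component almost surely.

For $\kappa>0$, call $p$ a *$\kappa$-gap* if it is quiet and $m_j>\kappa e^{-2a(j-p)}$ at all sites $j\ge p$. For a word, only its own sites are tested. By eq. (6), all sites following a 2-gap are certified at it.

**Lemma 3.** *Let $h(\nu)$ and $\rho(\nu)$ be finite, with $\rho(\nu)=0$ if $z_0=0$. With $0\ln0=0$,*

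$$\rho(\nu)\ln z_0-h(\nu)\le\Lambda(\nu).$$

*The inequality is strict if $\nu$-almost surely there are no 2-gaps.*

*Proof.* We may assume that $\nu$ is ergodic. We insert gaps into its typical sequences and count the ways of doing so.

*Step 1: regular points.* Equation (11) and Fernique's theorem give $\mathbb E_\nu\|\xi_0\|^2<\infty$. Apply eq. (11) also to the sum of $\ln\ell_j$ over even $j\in[2,k)$, computed for the word on $[0,k)$. By eq. (10), its exponential has mean at most $C^k$ under $\mu^{\otimes k}$. Stationarity and Fatou's lemma give $\mathbb E_\nu\ln\ell_0<\infty$. By eq. (2), $\mathbb E_\nu\ln^+(1/m_0)<\infty$.

Call an integer $r$ *regular* if

$$\|\xi_j\|\le B(1+|j-r|)^{1/2},\qquad m_j\ge B^{-1}e^{-a|j-r|}\qquad\text{for all }j.$$

By the Borel–Cantelli lemma, we can fix $B$ so that this has probability at least $3/4$.

If $z_0=0$, all zeros of $X-b$ are simple and none is an upcrossing. By stationarity there are no zeros, so either $X<b$ everywhere or $X>b$ everywhere. In the second case replace $\xi$ by $-\xi$. This preserves $h$ and $\Lambda$. The new path satisfies $X<-10$, so it stays below $b$ and, by eq. (6), has no quiet points. For $z_0=0$ we may therefore assume $X<b$, choosing $B$ after this replacement.

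*Step 2: switching off the noise in one window.* Let $n$ be large, and suppose both end points of the window $[s-2n,s+2n]$ are regular. Write $D=D(t)$ for the distance from $t$ to these end points. For $0\le\theta\le1/n$ put

$$c_j=(1-\theta)(|j-s|/n-1)^+\quad(|j-s|<2n),\qquad c_j=1\quad\text{otherwise}.$$

The linear interpolation $c(t)$ is $2/n$-Lipschitz. Let $X^s=\sum_jc_j\xi_j(\cdot-j)$. Regularity and the bound $|c_j-c(t)|\le2|j-t|/n$ give

$$|X^s(t)-c(t)X(t)|+|\dot X^s(t)-c(t)\dot X(t)|\le\frac{C_1}n\begin{cases}(1+D)^{1/2}&\text{inside the window},\\ e^{-aD}&\text{outside it}.\end{cases} \tag{12}$$

Constants in this proof depend on $B$, but not on $n$ unless so marked.

Fix $D_0$ with two properties. First, $5D>C_1(1+D)^{1/2}$ for $D\ge D_0$. Second, the unmodified letters contribute at most 1 to $|X^s(t)|$ at points of the window with $D\ge D_0$.

On a site of the window containing a point with $D<D_0$, we have $|X^s-X|_t\le C/n$. For large $n$, such a site keeps its number of zeros, its end point signs and half its margin.

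On the other sites of the window write $X^s=Z+(1-\theta)Y$, where $Z$ comes from the unmodified letters and $|Z|\le1$. If $|Y(t)|\le1$, then $|X^s(t)-b(t)|\ge8$. Otherwise $X^s(t)$ is affine in $\theta$ with slope of modulus at least 1. In both cases

$$\int_0^{1/n}|X^s(t)-b(t)|^{-7/8}d\theta\le C.$$

Some $\theta$ therefore makes all these $\ell_j$ at most $Cn^2$. The Hölder constants are at most $C\sqrt n$. By eq. (2) and continuity, for large $n$ some rational $\theta$ makes every margin in the window exceed $e^{-\sqrt n}$. Choose the first such $\theta$ in a fixed enumeration.

If $X<b$, then $X^s<b$ throughout the window. This has been shown where $D<D_0$. Elsewhere $1-c(t)\ge D/(2n)$, so

$$b-X^s\ge(1-c)b+c(b-X)-\frac{C_1}n(1+D)^{1/2}>0 .$$

Let $V_s$ be the product of the balls of radius $e^{-an}$ about $c_j\xi_j$, $|j-s|<2n$. It has positive measure, since $E$ is the support of $\mu$. Call $s$ *good* if $s\pm2n$ are regular and this measure is at least $1/M$. Once $n$ is fixed, we choose $M\ge1$ so that good points have probability at least $1/3$.

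*Step 3: many windows.* By the ergodic theorem, there are events $A$ with $\nu(A)\to1$ as $K\to\infty$ on which:

- there are at most $(\rho(\nu)+o(1))K$ upcrossings in $[0,K]$;
- greedy selection gives a $6n$-separated set $\Gamma\subset[2n,K-2n]$ of at least $K/(30n)$ good points;
- the extreme points $p_0,p_1$ of $\Gamma$ satisfy $p_1-p_0=K-o(K)$.

We include in $A$ the properties $X<b$ and "no 2-gaps" when they are assumed.

Take $\Sigma\subset\Gamma$ containing $p_0$ and $p_1$. For every $s\in\Sigma$, replace the letters of its window by an element of $V_s$. Then keep only the word $\xi^*$ on $[p_0,p_1)$, and denote its path by $X^*$.

On $[p_0,p_1]$, regularity and eq. (12) give two bounds. In the window of $s$, $|X^*-X^s|_t\le Ce^{-an}$. Outside the windows, $|X^*-X|_t\le(C/n)e^{-aD(t)}$, where $D$ now denotes the distance to the nearest window. For large $n$, margins in the windows are thus at least $e^{-\sqrt n}/2$. Every other site is perturbed by at most half its margin. There are three consequences.

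(a) *Every $s\in\Sigma$ is a 4-gap of $\xi^*$, so $\xi^*$ is closed.* Letters within $n$ of $s$ have norm below $e^{-an}$. Earlier letters have norm at most $1+B(1+s-j)^{1/2}$. Hence $s$ is quiet. Sites in $[s,s+n)$ have margin at least 9. Later sites have margin at least $e^{-\sqrt n}/2$ or $(2B)^{-1}e^{-a(j-s)}$, and both exceed $4e^{-2a(j-s)}$.

(b) *The number of upcrossings grows by at most $C_n|\Sigma|$, and stays zero if $X<b$.* It is unchanged outside the windows. Inside them, the bounds on margins and Hölder constants separate consecutive zeros. The case $X<b$ follows from Step 2.

(c) *If $\xi$ has no 2-gap, every 4-gap $p\in[p_0,p_1]$ of $\xi^*$ is within $3n$ of $\Sigma$.* Otherwise we check that $p$ is a 2-gap of $\xi$. For letters and sites of the word outside the windows, the inequalities follow from those for $\xi^*$, since the old margin is at least $2/3$ of the new one. For any other index $j$, a regular point lies between $j$ and $p$, and $|j-p|>n$. Regularity then supplies the required inequality.

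*Step 4: counting.* Condition on $b$. Let $\mathbb P'$ give the letters in $[0,K)$ the law $\mu^{\otimes K}$, and give the remaining letters their conditional law under $\nu$. At the cost of a factor $K^2$ in $\mathbb P'(A)$, fix $p_0,p_1$.

For fixed $\Sigma$, restrict $\mathbb P'$ to this part of $A$ and to $\{\Sigma\subset\Gamma\}$. Draw the replacements from the product of copies of $\mu$ conditioned on the sets $V_s$. Let $\mu_\Sigma$ be the resulting measure of $\xi^*$. Without the restriction and conditioning, $\xi^*$ would have independent letters of law $\mu$. Hence

$$\mu_\Sigma\le M^{|\Sigma|}\mu^{\otimes(p_1-p_0)}.$$

Using only $\Sigma=\{p_0,p_1\}$, together with (a), (b) and eq. (7), gives

$$\ln u_K(z_0)\ge K\big(\rho(\nu)\ln z_0+c_2\big)+\ln\mathbb P'(A)-o(K) \tag{13}$$

with $c_2=0$.

Suppose now that there are no 2-gaps. By (a) and (c), a word with set of 4-gaps $\Delta$ arises only from sets $\Sigma\subset\Delta$ with $|\Sigma|\ge|\Delta|/(7n)$. There are at most $2^{|\Delta|}$ such sets. For $\lambda=2^{-7n}/M$ it follows that

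$$\sum_\Sigma\lambda^{|\Sigma|}\mu_\Sigma\le\mu^{\otimes(p_1-p_0)}.$$

Integrate $z_0^N$ over closed words. Put $\lambda_1=\lambda z_0^{C_n}$ if $z_0>0$, and $\lambda_1=\lambda$ otherwise. By (b), the sum over $\Sigma$ contributes at least the factor $\lambda_1^2(1+\lambda_1)^{|\Gamma|-2}$. Thus eq. (13) holds with $c_2>0$.

Finally, let $\mathcal E_b$ be the relative entropy of $\nu(\cdot\mid b)$ with respect to $\mathbb P'$. Then $\mathbb E_\nu\mathcal E_b\le Kh(\nu)$ and

$$-\nu(A\mid b)\ln\mathbb P'(A)\le\mathcal E_b+\ln2 .$$

Weight eq. (13) by $\nu(A\mid b)$, and the bound $\ln u_K\ge K\ln w_*$ by $1-\nu(A\mid b)$. Adding, averaging over $b$ and letting $K\to\infty$ proves the lemma. ∎

We also need a compactness statement. Let $b_K\in\mathcal B$, and let $Q_K$ be laws of words on $[0,K)$ with densities at most $e^{IK+o(K)}$ relative to $\mu^{\otimes K}$. Let $\nu_K$ be the law of $(b_K,\xi)$ seen from a uniformly chosen integer in $[0,K)$.

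Equation (11) gives $\sup_j\mathbb E_{\nu_K}\|\xi_j\|^2\le C$. By superadditivity, the average relative entropy of blocks of length $k$ inside $[0,K)$ is at most $kI+o(1)$. Hence $(\nu_K)$ is tight on $\mathcal X$. Every subsequential limit $\nu$ is shift invariant and satisfies, along that subsequence,

$$h(\nu)\le I,\qquad\Lambda(\nu)\le\liminf K^{-1}\ln u_K(z_0), \tag{14}$$

where $u_K$ is computed with $b_K$. For the second inequality, apply eq. (7) to blocks of length $k$ and average over their offset. Then use that $u_k(z_0)$ is lower semicontinuous in $b$: a closed word stays closed, with the same count, under small changes of $b$.

*Proof of Lemma 2.* Suppose the lemma fails. Then along a sequence $K\to\infty$ there are $b_K$, $T_K$ and $z_K\downarrow z_0$ for which its left side, at $z_K$, is at least $e^{-o(K)}u_K(z_0)$.

By Lemma 1 and eq. (9), terms in which the total power of $z_K$ exceeds $M'K$ contribute at most $Ce^{(C-\varepsilon M'/2)K}$. Let $J_0$ be the sum of the $C^{4/3}[K,T]$ norms of $g$ and $\zeta$. It has a Gaussian tail, and $\Omega\le C(1+J_0)^2$. By Cauchy–Schwarz, the event $J_0>K$ contributes at most $Ce^{CK-cK^2}$. For large $M'$, both contributions are negligible compared with $e^{-o(K)}w_*^K$.

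In the remaining terms the terminal factor is at most $e^{o(K)}$. By the pigeonhole principle there are events $A_K$ on which there is no cut, $J_0\le K$, and $N_K$ has a fixed value at most $M'K$, such that

$$z_K^{N_K}\mathbb P(A_K)\ge e^{-o(K)}u_K(z_0).$$

Pass to a subsequence on which $N_K/K\to s$, $K^{-1}\ln\mathbb P(A_K)\to-I$ and $K^{-1}\ln u_K(z_0)\to\Lambda_*$. Then $I<\infty$, $s=0$ if $z_0=0$, and

$$s\ln z_0-I\ge\Lambda_* . \tag{15}$$

Let $\nu$ be a limit obtained from $Q_K=\mathbb P(\cdot\mid A_K)$. It satisfies $\rho(\nu)\le s$. By eqs. (14), (15) and the strict part of Lemma 3, the origin is a 2-gap with $\nu$-probability $\alpha>0$.

The 2-gap inequalities with $|j|\le n$ define an open set. If $n=n(K)<\sqrt K$ tends to infinity slowly enough, this set has $\nu_K$-probability at least $\alpha/2$. By Chebyshev's inequality, the event that $\|\xi_j\|\le n+|j|$ for all $j$ has $\nu_K$-probability tending to 1. Thus, with $Q_K$-probability at least $\alpha/8$, both properties hold as seen from at least $\alpha K/8$ integers $p\in[1,K-\sqrt K]$.

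Each such $p$ is quiet but is not a cut. Hence some site $j$ with $p+n<j\le K$ has $m_j\le2e^{-2a(j-p)}$. Its Hölder constant is at most $C(j-p)^2$, including when $j=K$. For large $K$, eq. (2) gives $\ell_j\ge e^{a(j-p)/8}$.

Select disjoint intervals $[p,j]$ greedily from the left until all these points $p$ are covered. Their right end points form an $n$-separated set $J$ with

$$\prod_{j\in J}\ell_j\ge e^{c_3K},\qquad c_3>0 .$$

There are only $e^{o(K)}$ possible sets $J$. We can therefore fix $J$ on a subevent $A_K'\subset A_K$ of probability $e^{-IK+o(K)}$.

Let $\mathcal G$ be generated by the letters before $K$ other than those of index $j-1$ or $j$, $j\in J$. Each $\ell_j$ is unaffected by later letters. Applying eq. (10) successively from the right, and then Markov's inequality, gives

$$\mathbb P(A_K'\mid\mathcal G)\le C^{|J|}e^{-c_3K}.$$

The probability density $\mathbb P(A_K'\mid\mathcal G)/\mathbb P(A_K')$ is thus at most $e^{(I-c_3)K+o(K)}$. Its law agrees with $\mathbb P(\cdot\mid A_K')$ on the joint distribution of all but $o(K)$ letters. The two laws therefore have a common limit $\nu'$, with $\rho(\nu')\le s$ and $h(\nu')\le I-c_3$. Lemma 3 and eq. (14) give $s\ln z_0-I+c_3\le\Lambda_*$, contradicting eq. (15). ∎

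## 6. The escape rate below and above threshold

Fix $z_0\in[0,1]$ and set

$$\pi_{p,i}(z)=\frac{U_i(z_0)w_{i,p}(z)}{U_p(z_0)},\qquad \hat U_p(z)=\frac{U_p(z)}{U_p(z_0)} .$$

Equation (8) becomes $\hat U_p=\sum_{i<p}\pi_{p,i}\hat U_i$. The words counted by $w_{i,p}$ have no cut, whatever terminal site is attached. Lemma 2, applied to shifts of $b$, and eq. (7) give

$$|\pi_{p,i}(z)|\le Ce^{-c(p-i)}\qquad(|z|\le z_1). \tag{16}$$

The numbers $\pi_{p,i}(z_0)$ are the transition probabilities of a decreasing Markov chain absorbed at 0. It has three properties.

1. *Unit steps have probability bounded below.* By eq. (16), half of the sum in eq. (8) comes from $i\ge p-L$, for a fixed $L$. Since $w_{i,p}(z_0)\le1$, eq. (7) gives $U_p(z_0)\le CU_{p-1}(z_0)$.
2. *Overshoots have uniformly exponential tails.* This follows by summing eq. (16) over the jumps across a given level.
3. *Chains started at $p$ and $p-1$ can be coupled to merge at a position at least $p-L$, except with probability $\epsilon_L$, where $\epsilon_L\to0$ uniformly in $p$ as $L\to\infty$.* Run the upper chain until it reaches or passes the lower one. With probability bounded below, the overshoot is bounded and the other chain then joins it by unit steps. Each such attempt uses a distance of bounded mean, and attempts can be repeated.

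**Lemma 4.** *For every sufficiently small $\eta>0$ there is a disc about $z_0$ on which $\hat U_p\ne0$ and $|\hat U_p/\hat U_{p-1}-1|\le\eta$ for all $p\ge1$.*

*Proof.* We choose $L$ below, and take $\eta\le\min(1/L,c/8,1/4)$, with $c$ from eq. (16). Assume the claim for indices below $p$. Then $|\hat U_i/\hat U_j-1|\le e^{2\eta|i-j|}-1$ for $i,j<p$.

Let $l=(p-L)^+$. By eq. (16) and the Schwarz lemma, for $l<j\le p$,

$$\hat U_j=\sum_{i<j}\pi_{j,i}(z_0)\hat U_i+O\big(|z-z_0|\,|\hat U_{p-1}|\big).$$

Iterate this identity until the chain started at $j$ first reaches a position $Y_j\le l$. For $j=p-1$ and $j=p$ we obtain

$$\hat U_j=\mathbb E\hat U_{Y_j}+O\big(L|z-z_0|\,|\hat U_{p-1}|\big).$$

By property 2, $\hat U_{Y_j}-\hat U_l$ has $L^2$ norm at most $C\eta|\hat U_{p-1}|$. Property 3 and Cauchy–Schwarz give

$$|\hat U_p-\hat U_{p-1}|\le C\big(\eta\sqrt{\epsilon_L}+L|z-z_0|\big)|\hat U_{p-1}|,$$

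with $C$ independent of $L$ and $\eta$. Choose $L$ so that $C\sqrt{\epsilon_L}\le1/2$, and take $|z-z_0|\le\eta/(2CL)$. This closes the induction. ∎

*Proof of the Proposition.* Let $K\ge1$ and $K+1\le T<K+2$. Split $G_K$ and eq. (9) at the last cut $i$, with $i=0$ if there is none:

$$G_K=\sum_{i<K}U_ie_i,\qquad F_T=\sum_{i<K}U_i\tilde e_i .$$

By Lemma 2 and eq. (7), for $|z|\le z_1$,

$$|e_i(z)|+|\tilde e_i(z)|\le Ce^{-c(K-i)}\frac{U_K(z_0)}{U_i(z_0)}. \tag{17}$$

Lemma 4 gives $|G_K|+|F_T|\le C|U_K|$ on a disc about $z_0$. It also gives $|U_{K+1}|\le C|U_K|$, by property 1. Integrating $\partial_tG_t=(z-1)F_t$ from $K+1$ to $T$ shows that $|G_T|\le C|U_K|$. For $T<2$, the same bounds on $F_T$ and $G_T$ hold with $U_0=1$, by Lemma 1.

On the other hand,

$$G_T(z_0)\ge G_{K+2}(z_0)\ge U_{K+2}(z_0)\ge w_*^2U_K(z_0).$$

The bounded analytic function $G_T/U_K$ therefore has modulus at least $w_*^2/2$ on a smaller disc, independent of $T$. There $|F_T/G_T|\le C$. Finitely many such discs cover $[0,1]$. ∎

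*Proof of Theorem 2.* Suppose the geometric bound holds. With $r_{-1}=0$, the series $\sum_P(r_P-r_{P-1})y^P$ is then bounded, uniformly in $T$, on a disc of radius greater than 1. Near $y=0$ it equals $(F_T/G_T)(1-\chi(y))$, and $\chi$ is univalent for $|y|<1/q$. Hence $F_T=R_TG_T$ on a fixed neighbourhood of $[0,1]$, with $R_T$ analytic and uniformly bounded. Equation (3) gives $G_T(z)=\exp\big((z-1)\int_0^TR_t(z)\,dt\big)$. Consequently, for all small $z>0$,

$$G_T(z)\le e^{C_2zT}G_T(0). \tag{18}$$

Rescale so that $b=x_b-\bar x\le-11$ on $[p,\infty)$, for an integer $p\ge1$. Enlarging $C_0$ if necessary, choose $b^*\in\mathcal B$ with $b^*\ge b$ on $[0,\infty)$ and $b^*=-b$ on $[p,\infty)$. Stars now denote quantities for $b^*$ at $z_0=0$.

If $X<b$ on $[0,K]$, then $X$ does not cross $b^*$. By eq. (6), it also has no quiet point in $[p,K]$, so its last cut precedes $p$. Equation (17) gives $G_K(0)\le Ce^{-cK}U_K^*$.

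By properties 1 and 2, the chain started at $K$ visits $p$ with probability bounded below. This probability equals $U_p^*u_{p,K}^*/U_K^*$. Thus

$$G_K(0)\le Ce^{-cK}u^*_{p,K}.$$

Now take any initial word for which $p$ is quiet. Follow it by the negative of a word on $[p,K)$ that is closed and free of crossings for $b^*$. The resulting path stays above $b$ on $[p,K]$. Since $\mu$ is symmetric, for $z>0$,

$$G_K(z)\ge\mathbb E[z^{N_p};\ p\text{ quiet}]\;u^*_{p,K}\ge c_ze^{cK}G_K(0),$$

with $c_z>0$ and $c$ independent of $z$. For $C_2z<c$ this contradicts eq. (18). ∎

## 7. Noise driven harmonic oscillator

Consider the resonate-and-fire model of [1] with an added input:

$$\ddot x+\gamma\dot x+\omega_0^2x=I(t)+\eta(t),\qquad\gamma,\omega_0>0 .$$

Its initial state is fixed, with $x(0)<x_b$.

For white noise $\eta=\sqrt{2D}\,\dot W$ with $D>0$, the kernel solves the homogeneous equation with $\varphi(0)=0$ and $\varphi'(0)=\sqrt{2D}$. Thus (A) holds with $d=2$, and (B) holds for every bounded input. For Ornstein–Uhlenbeck noise with correlation time $\tau$ and fixed $\eta(0)$, this kernel is convolved with $\tau^{-1}e^{-t/\tau}$. Then $d=3$, and (B) holds if $I$ and $\dot I$ are bounded.

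The examples of [1] have $I=0$, $x(0)=-1$, $\dot x(0)=0$ and $x_b=1$. For coloured noise take $\eta(0)=0$. Dissipation of energy gives $\sup\bar x<1$ for every $\gamma>0$. Theorem 1 therefore applies at every positive friction and noise intensity. This includes the multimodal densities at weak damping, and the overdamped case in which [1] found the low-order closures inaccurate. For a constant input with $I/\omega_0^2>x_b$, Theorem 2 applies instead.

## 8. Conclusions

For the linear Gaussian models (A), (B) with mean uniformly below the threshold, the Hertz approximation is the first member of a hierarchy converging geometrically to the exact FPT density over the whole time domain. The comparison between relaxation time and crossing interval, which governs the low-order closures, is not needed for this convergence. The position of the mean does matter: when it eventually stays a fixed distance above the threshold, uniform geometric convergence of the rates fails.

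The constants come from a compactness argument and are not explicit. We make no claim about the unweighted series, about nonlinear dynamics, or about means outside the two classes in Theorems 1 and 2.
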